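\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Prescribing Optimal Mechanisms for Independent Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Deckelbaum and Tzamos raised the question of whether the revenue-optimal mechanism for an additive buyer with independent values has a concise description. For a class of two-item instances they described it by one concave curve. We show that no such description exists in general. Take any smooth truthful two-item mechanism on the unit square whose allocation probabilities are positive, and in which raising the value of an item weakly raises both probabilities, its own at least as much as the other. After a fixed shift of the values, this allocation rule is approximated as closely as desired by \emph{every} optimal mechanism for some pair of independent items with polynomial densities. The items can be i.i.d.\ if the rule is symmetric. Consequently the optimal menu for two i.i.d.\ items can come arbitrarily close to every lottery. For values in $[0,1]$, specifying the optimal utility function within $\eps$ takes $\Theta(1/\eps)$ bits, the same order as for an arbitrary truthful mechanism; a concave curve carries only $O(\eps^{-1/2})$. For any fixed number $n\ge2$ of independent items with values in a common unit interval, whose location may depend on $\eps$, we obtain the corresponding bound $\Theta(\eps^{-n/2})$. The main tool is a way to make a product distribution simulate correlated types. The results concern exact optimality, not approximation of revenue.
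\end{abstract}

\section{Introduction}

A seller offers $n$ items to one additive buyer and wants to maximize her expected revenue. For one item she posts a price~\cite{Myerson}. For several items with arbitrarily \emph{correlated} values there is little structure to find. Manelli and Vincent~\cite{MV} identified the mechanisms that are optimal for some distribution. Lahr and Niemeyer~\cite{LN} showed that the uniquely optimal ones are dense among those that meet some mild necessary conditions. These works obtain the distribution from a separation argument, which gives no control over its correlations.

There is good reason to hope for more when the values are \emph{independent}. The input then consists of $n$ functions of one variable. Independence also transforms the approximation problem: simple mechanisms earn a constant fraction of the optimal revenue~\cite{HN,BILW}, and menus of bounded size earn almost all of it~\cite{BGN}, whereas both statements fail under correlation~\cite{HNmenu}. For exact optimization, Daskalakis, Deckelbaum and Tzamos~\cite{DDT} raised the question of whether the optimal mechanism can be described concisely. They found two independent items that require a continuum of lotteries. They also showed that, when a two-item instance admits what they call a well-formed canonical partition, a single concave curve determines the whole mechanism. Later exact solutions have a similar character. They use a few curves or a finite menu for two items~\cite{DDT17,GK,TW}, and a list of bundle prices for i.i.d.\ uniform items~\cite{GKuniform,SJA}. On the negative side, optimal mechanisms are $\#$P-hard to compute~\cite{DDT14}, even for i.i.d.\ items~\cite{LLW}. With a single buyer, however, these hardness results need a growing number of items. They leave open whether, for two independent items, the optimum can always be assembled from a few curves.

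In this paper we show that it cannot. We work backwards: we start from a mechanism in a class that contains a free function of all $n$ values, and we construct independent values that force the seller to use it. The argument runs as follows.

\begin{enumerate}
\item We begin with a product distribution on a grid for which a large polytope of mechanisms is optimal (Section~\ref{sec:grid}).

\item We identify \emph{probes}: types next to a grid point whose payment tests one linear equation on the mechanism (Section~\ref{sec:probes}).

\item Theorem~\ref{thm:sim} shows that a product distribution can give any desired relative weights to a list of probes (Section~\ref{sec:sim}). This is how we get around independence. Adding the coordinates of the probes to the marginals also creates every mixed combination of these coordinates. We arrange that each unwanted combination is either negligibly rare or unable to affect the optimum.

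\item We then prescribe the optimal mechanism.
\begin{itemize}
\item \emph{(two items, exactly)} On a grid with strictly decreasing gaps, every mechanism in the relative interior of the polytope is the unique optimum, on the grid, for some product distribution (Theorem~\ref{thm:exact}).
\item \emph{(two items, polynomial densities)} Let $v$ be a $C^2$ utility function on the unit square with $v(0)=0$, gradient in $(0,1]^2$, and $0\le v_{12}\le\min\{v_{11},v_{22}\}$. After a fixed shift of the values, all optimal mechanisms for suitable polynomial densities are arbitrarily close to $v$. The two densities can be equal if $v$ is symmetric (Theorem~\ref{thm:two}).
\item \emph{(any number of items)} For each $n\geq2$, the same holds with independent items for all $C^2$-small perturbations, supported in a given cube, of one explicit utility function. Here the shift depends on the accuracy (Theorem~\ref{thm:many}).
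\end{itemize}

\item Two consequences address the question of~\cite{DDT} directly.
\begin{itemize}
\item The optimal menu for two i.i.d.\ items can be $\eps$-dense in the whole square of lotteries, for any $\eps>0$ (Example~\ref{ex:all}). In a canonical mechanism of~\cite{DDT}, every nonzero lottery lies on the top or right side of that square.
\item Describing an optimal utility function within $\eps$ takes $\Theta(1/\eps)$ bits for two i.i.d.\ items on $[0,1]$. It takes $\Theta(\eps^{-n/2})$ bits for $n$ independent items on a common unit interval of unrestricted location (Theorem~\ref{thm:entropy}). The class of all truthful mechanisms has the same orders.
\end{itemize}
\end{enumerate}

Our results have limits. We do not show that every truthful mechanism can be prescribed, and we do not bound the degrees of the polynomial densities. Selling separately is almost optimal in our instances, so they give no lower bound on the complexity of approximating the revenue.

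Several ingredients have precedents. Lemma~\ref{lem:base} is a flow identity of the kind used in~\cite{CDW}. Breaking ties in a base distribution by adding rare values is the strategy of the hardness proofs in~\cite{LLW}. The choice of exponents in Theorem~\ref{thm:sim} is in the spirit of Strassen's degeneration of tensors~\cite{Strassen}.

\section{The Revenue-Maximization Program on a Grid}\label{sec:grid}

Throughout, $n\ge2$. A \emph{mechanism} gives each type $x\in\R^n_{\ge0}$ an \emph{outcome}, which consists of allocation probabilities $q(x)\in[0,1]^n$ and a payment $t(x)$. We write
\[
A_x(x')=q(x)\cdot x'-t(x),\qquad u(x)=A_x(x).
\]
All mechanisms are incentive compatible (IC), meaning $A_x\le u$ for every $x$, and individually rational, meaning $u\ge0$. The utility function $u$ is then convex, with subgradient $q(x)$ at $x$. An optimal mechanism has $u(0)=0$, since otherwise all payments could be raised, and hence $t\ge0$. We therefore also require $t\ge0$.

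The mechanisms on a finite set of types form a polytope. Each of them extends to $\R^n_{\geq 0}$: a new type takes its favorite among the existing outcomes and the null outcome. We write $\one$ for the all-ones vector and $s^{\pm}=\max\{\pm s,0\}$.

\begin{definition}
A \emph{grid} specifies values $0<x_{i,0}<\dots<x_{i,N}$ for each item $i$. Its \emph{gaps} are $h_{i,k}=x_{i,k+1}-x_{i,k}$. Under the \emph{base distribution} the items are independent, and item $i$ has value $x_{i,k}$ with probability $\pi_{i,k}$, where
\[
\pi_{i,k}\,x_{i,k}=\frac{h_{i,k}}{n}\,\Pi_{i,k+1}\quad(k<N),\qquad \Pi_{i,k}=\sum_{j\ge k}\pi_{i,j},\qquad \Pi_{i,0}=1.
\]
\end{definition}

These equations determine positive probabilities, by recursion from $k=N$ downwards. For $z\in\{0,\dots,N\}^n$, let $x(z)$ be the corresponding type. We abbreviate $u(x(z))$ to $u(z)$, and likewise for $q$, $t$ and $A$. The \emph{level} of an integer vector $z$ is $|z|=\sum_i z_i$.

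\begin{definition}
A mechanism is \emph{tight} if, on the grid,
\begin{itemize}
\item[(T1)] $u(z)=0$ whenever some $z_i=0$;
\item[(T2)] $q_i(z)=(u(z+e_i)-u(z))/h_{i,z_i}$ whenever $z_i<N$;
\item[(T3)] $q_i(z)=1$ whenever $z_i=N$.
\end{itemize}
\end{definition}

A tight mechanism is determined on the grid by its utilities. One tight mechanism, which we call $\cS$, sells each item $i$ separately at price $x_{i,N}$.

\begin{lemma}\label{lem:base}
A mechanism is optimal for the base distribution if and only if it is tight.
\end{lemma}

\begin{proof}
Consider a grid line in direction $i$, and drop the index $i$. Let $u_k$ and $q_k$ be the utility and the allocation of item $i$ along the line, and let $s_k=(u_{k+1}-u_k)/h_k$. Then
\[
\sum_k\pi_ku_k=u_0+\sum_{k<N}h_k\Pi_{k+1}s_k=u_0+n\sum_{k<N}\pi_kx_ks_k,
\]
and so
\begin{equation}\label{eq:line}
\sum_k\pi_k\Big(x_kq_k-\frac{u_k}{n}\Big)=\pi_Nx_N-\frac{u_0}{n}-\sum_{k<N}\pi_kx_k(s_k-q_k)-\pi_Nx_N(1-q_N).
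\end{equation}
By IC we have $q_k\le s_k$, so all the subtracted terms are nonnegative. Since $t=\sum_i(x_iq_i-u/n)$, averaging over lines and summing over $i$ bounds the revenue by $\sum_i\pi_{i,N}x_{i,N}$. Equality holds exactly for tight mechanisms.
\end{proof}

\begin{claim}\label{cl:zero}
In a tight mechanism, $q(z)=0$ whenever $z\in\{0,\dots,N-1\}^n$ has a zero coordinate.
\end{claim}

\begin{proof}
Let $z_i=0$. By (T1) and (T2), $u(z)=0$ and $q_j(z)=0$ for $j\ne i$. Hence $h_{i,0}\,q_i(z)=A_z(e_i)\le u(e_i)=0$.
\end{proof}

For grid points $y,z$, the \emph{slack} is $\sigma(y,z)=u(z)-A_y(z)$. It is the loss of type $z$ from reporting $y$. The following tight mechanisms have few zero slacks.

\begin{example}[Level mechanisms]\label{ex:level}
Suppose that each item has strictly decreasing gaps, and put $\ell_0=(n-1)N$. Take $\phi_\ell=0$ for $\ell<\ell_0$ and $0<\phi_{\ell_0}\le\phi_{\ell_0+1}\le\dots\le\min_{i,k}h_{i,k}$. Let $u(z)=\sum_{\ell<|z|}\phi_\ell$, and define $q$ by (T2) and (T3). With $k=z-y$ and $\phi=\phi_{|y|}$,
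\begin{equation}\label{eq:slack}
\sigma(y,z)=\big[u(z)-u(y)-\phi|k|\big]+\sum_j\big[\phi k_j-q_j(y)(x_{j,z_j}-x_{j,y_j})\big].
\end{equation}
The first bracket is nonnegative because $\phi_\ell$ is nondecreasing. If $y_j<N$, then $q_j(y)=\phi/h_{j,y_j}$. Since the gaps decrease, the bracket of item $j$ is then nonnegative, and it is positive when $\phi>0$ and $k_j\notin\{0,1\}$. If $y_j=N$, that bracket equals $\sum_{r=z_j}^{N-1}(h_{j,r}-\phi)\ge0$. So $u$ defines a tight mechanism.
\end{example}

\section{Inert Types and Probes}\label{sec:probes}

We now ask how much a tight mechanism can collect from a type off the grid. Let $\Sigma_y$ be the convex hull of $x(y)$ and the points $x(y+e_i)$ with $y_i<N$. By (T2), $A_y=u$ at the vertices of this simplex. Therefore
\begin{equation}\label{eq:flat}
A_x\le A_y\ \text{ on }\Sigma_y,\qquad\text{for every type }x.
\end{equation}

\begin{definition}
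Let $x=x(y)+\sum_{i:y_i<N}s_ih_{i,y_i}e_i$ with all $s_i\in[0,1)$. We write $\lfloor x\rfloor=y$ and call the $s_i$ the \emph{offsets} of $x$. The type $x$ is \emph{inert} if $\sum_is_i<1$.
\end{definition}

\begin{claim}\label{cl:inert}
In a tight mechanism, an inert type $x$ weakly prefers the outcome of $\lfloor x\rfloor$ to all others, and $t(x)\le t(\lfloor x\rfloor)$.
\end{claim}

\begin{proof}
Let $y=\lfloor x\rfloor$. The first statement is \eqref{eq:flat}, and with IC it gives $A_x(x)=A_y(x)$. If $y_i<N$, we can move from $x$ in direction $e_i$ within $\Sigma_y$, so $q_i(x)\le q_i(y)$. If $y_i=N$, this inequality holds by (T3). Thus $t(x)-t(y)=(q(x)-q(y))\cdot x\le0$.
\end{proof}

\begin{definition}
A \emph{probe} is a triple $p=(z,i,b)$, where $z$ is a grid point with $z_i\ge1$ and $z_j<N$ for $j\neq i$, and $(n-2)b<1<(n-1)b$. Its \emph{direction} is
\[
d_p=-h_{i,z_i-1}\,e_i+b\sum_{j\ne i}h_{j,z_j}\,e_j .
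\]
In a given mechanism, its \emph{jump} and \emph{score} are
\[
J_p=q(z)-q(z-e_i),\qquad S_p=J_p\cdot x(z)-\frac{x_{i,z_i}}{h_{i,z_i-1}}\,(J_p\cdot d_p)^- .
\]
\end{definition}

The score is a concave function of the mechanism, with a kink where $J_p\cdot d_p=0$.

\begin{claim}\label{cl:score}
Let $p=(z,i,b)$ be a probe and let $x=x(z)+\delta d_p$, with $\delta>0$ sufficiently small. Then every tight mechanism satisfies $t(x)-t(z-e_i)\le S_p$. Equality holds if $J_p\cdot d_p=0$ and $x$ receives the outcome of $z$.
\end{claim}

\begin{proof}
Let $y=z-e_i$. The functions $A_y$ and $A_z$ agree at $x(z)$, so $t(z)-t(y)=J_p\cdot x(z)$. This proves the last statement.

Let $\lambda=\delta h_{i,z_i-1}/x_{i,z_i}$ and $x'=x/(1-\lambda)$. The point $x'$ agrees with $x(z)$ in coordinate $i$ and is slightly larger in the others, so $x'\in\Sigma_z$. The affine function $A_x-A_z$ is nonpositive at $x'$ by \eqref{eq:flat}, and it equals $t(z)-t(x)$ at the origin. By IC, its value at $x$ is at least
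\[
\max\{0,A_y(x)-A_z(x)\}=\delta(J_p\cdot d_p)^-.
\]
Hence $\lambda(t(z)-t(x))\ge\delta(J_p\cdot d_p)^-$, which gives the bound.
\end{proof}

\begin{definition}
A probe $p=(z,i,b)$ \emph{fits} a tight mechanism if $J_p\cdot d_p=0$ and every grid point $y$ with $\sigma(y,z)=0$ has the same outcome as $z$ or as some $z-e_k$.
\end{definition}

\begin{claim}\label{cl:fit}
If $p=(z,i,b)$ fits, then for small $\delta>0$ the type $x(z)+\delta d_p$ weakly prefers the outcome of $z$ to that of every other grid point.
\end{claim}

\begin{proof}
For small $\delta$, only outcomes with zero slack at $z$ can compete. Let $y=z-e_i$. The type is indifferent between the outcomes of $y$ and $z$. It thus suffices to show $K\cdot d_p\le0$ for $K=q(z-e_k)-q(y)$, where $k\ne i$.

The function $A_{z-e_k}-A_y$ has gradient $K$ and vanishes at $x(z)$. It is nonpositive on $\Sigma_y$, so $K_i\ge0$ and $h_{j,z_j}K_j\le h_{i,z_i-1}K_i$ for $j\ne i$. It is nonnegative at $x(z-e_k)$, so $K_k\le0$. Therefore $K\cdot d_p\le((n-2)b-1)\,h_{i,z_i-1}K_i\le0$.
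\end{proof}

\section{Simulating Correlated Types}\label{sec:sim}

If correlation were allowed, we could add any positive combination of scores to the seller's objective by placing a little mass on each probe. The next theorem obtains the same effect with independent values. Let $\bar t_i(k)$ denote the expected payment under the base distribution, conditional on $z_i=k$.

\begin{theorem}\label{thm:sim}
Let $\cM^*$ be a tight mechanism, and consider finitely many probes $p$ that fit it. For arbitrary $c_p>0$ and $\nu_{i,k}\in\R$, let
\[
\Psi=\sum_pc_pS_p+\sum_{i,k}\nu_{i,k}\,\bar t_i(k).
\]
There are finitely supported product distributions on $\prod_i[x_{i,0},x_{i,N}]$, arbitrarily close to the base distribution in total variation, for which every optimal mechanism $\cM$ is tight and satisfies $\Psi(\cM)\ge\Psi(\cM^*)$.

If $n=2$ and all the data are invariant under exchanging the items, the two marginals can be taken equal.
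\end{theorem}

\begin{proof}
\textbf{Step (i): the distribution.} Number the probes $1,\dots,P$. Fix a small $\delta>0$, and set
\[
\delta_p=\delta^{P+1-p},\qquad C=3n^{P+1}.
\]
For a small $\tau>0$ and each probe $p=(z,i,b)$, we add the following values.
\begin{itemize}
\item Item $i$ gets the \emph{far} value $x_{i,z_i}-\delta_ph_{i,z_i-1}$, which has offset $1-\delta_p$, with mass $c_p\tau^{C-(n-1)n^p}$.
\item Each item $j\ne i$ gets the \emph{near} value $x_{j,z_j}+b\,\delta_ph_{j,z_j}$, which has offset $b\,\delta_p$, with mass $\tau^{n^p}$.
\end{itemize}
For small $\delta$ the new values of an item are distinct. The mass of each is taken from the grid value just below it. Finally we add $\tau^C\nu_{i,k}$ to the mass of $x_{i,k}$. All masses are positive for small $\tau$. Normalizing the marginals does not change the optimal mechanisms, so we work with the unnormalized masses.

\medskip\noindent
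\textbf{Step (ii): the types.} The type $x(z)+\delta_pd_p$ of probe $p$ has mass $c_p\tau^C$. We show that every other type is inert or has mass $o(\tau^C)$.

A type without a far value is inert, because its offsets are $O(\delta)$. A type with two or more far values has exponent at least $2(C-(n-1)n^P)>C$. Now suppose that a type has exactly one far value, which belongs to $p=(z,i,b)$.
\begin{itemize}
\item If it has a near value of a probe $p'>p$, its exponent is at least $C-(n-1)n^p+n^{p+1}>C$.
\item If its other $n-1$ values are all near values of $p$, it is the type of probe $p$.
\item In the remaining case, at most $n-2$ of its values are near values of $p$, and the rest have offset $O(\delta\delta_p)$. Its offsets sum to at most
\[
1-\delta_p+(n-2)b\,\delta_p+O(\delta\delta_p)<1,
\]
so it is inert.
\end{itemize}

\noindent
\textbf{Step (iii): the optimum.} Fix $\delta$ small enough for Step (ii) and for Claims~\ref{cl:score} and~\ref{cl:fit}. The set of types no longer depends on $\tau$, and neither does the polytope $Q$ of mechanisms on it. Let $R_\tau$ be the revenue, $R_0$ the base revenue, and $R_0^*$ the maximum of $R_0$. Rounding each type down restores the base masses, apart from the terms $\tau^C\nu_{i,k}$. Hence, uniformly on $Q$,
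\[
R_\tau=R_0+\tau^C\sum_{i,k}\nu_{i,k}\bar t_i(k)+\sum_x\operatorname{mass}(x)\big(t(x)-t(\lfloor x\rfloor)\big)+o(\tau^C).
\]
By Step (ii) and Claims~\ref{cl:inert} and~\ref{cl:score}, every tight $\cM\in Q$ satisfies
\begin{equation}\label{eq:upper}
R_\tau(\cM)\le R_0^*+\tau^C\big(\Psi(\cM)+o(1)\big).
\end{equation}
Extend $\cM^*$ from the grid by giving each new type a favorite among the grid outcomes. By Claims~\ref{cl:inert} and~\ref{cl:fit}, we may give an inert type $x$ the outcome of $\lfloor x\rfloor$, and the type of a probe $(z,i,b)$ the outcome of $z$. This extension attains \eqref{eq:upper} up to $o(\tau^C)$.

The polytope $Q$ has finitely many vertices. Since $R_\tau\to R_0$, Lemma~\ref{lem:base} shows that all optimal vertices are tight for small $\tau$. By \eqref{eq:upper}, a tight vertex with $\Psi<\Psi(\cM^*)$ earns less than $\cM^*$ for small $\tau$. Every optimal mechanism is a convex combination of optimal vertices and $\Psi$ is concave, so the conclusion follows.

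In the symmetric case with $n=2$, give each probe and its mirror image the same number $p$. Each item then has one far and one near value for each number, the marginals coincide, and the argument is unchanged.
\end{proof}

\section{Exact Realization for Two Items}\label{sec:exact}

With two items we can choose $\Psi$ to have a prescribed unique maximizer.

\begin{theorem}\label{thm:exact}
Consider a two-item grid with strictly decreasing gaps, and let $\cM^*$ lie in the relative interior of its polytope of tight mechanisms. There are finitely supported product distributions on $\prod_i[x_{i,0},x_{i,N}]$, arbitrarily close to the base distribution in total variation, for which every optimal mechanism agrees with $\cM^*$ on the whole grid. If the grid and $\cM^*$ are symmetric, the items can be taken i.i.d.
\end{theorem}

\begin{proof}
We place a probe $(z,1,b_z)$ at every $z$ with $z_1\ge1$ and $z_2<N$. At such a point, write $J=q(z)-q(z-e_1)$, $h_1=h_{1,z_1-1}$, $h_2=h_{2,z_2}$ and $x=x(z)$. In every tight mechanism,
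\begin{equation}\label{eq:two}
\sigma(z-e_1,z+e_2)=h_2J_2,\qquad \sigma(z,z-e_1+e_2)=h_1J_1-h_2J_2 .
\end{equation}

\noindent
\textbf{Step (i): choosing probes that fit.} By \eqref{eq:two}, $J_1=0$ implies $J_2=0$. Suppose that $u$ vanishes in the row $z_2=j$ for $z_1\le N-j$, as it does when $j=0$. Then $q_1=0$ in that row for $z_1<N-j$. Starting from $q_2(0,j)=0$, we find $q_2=0$ at the same points. So $u$ vanishes in the next row for $z_1\le N-j-1$. By induction, every tight mechanism gives the null outcome to all points below level $N$.

Consider a level mechanism with $0<\phi_N<\phi_{N+1}<\dots<\min h_{i,k}$. By \eqref{eq:slack}, it has $\sigma(y,y')=0$ only if
\begin{equation}\label{eq:ties}
y'-y\in\{0,e_1,e_2\},\qquad\text{or}\qquad |y|<N\ \text{ and }\ |y'|\le N.
\end{equation}
A slack that vanishes at a relative interior point vanishes on the whole polytope. So the zero slacks of $\cM^*$ also satisfy \eqref{eq:ties}.

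For $|z|\ge N$, both slacks in \eqref{eq:two} are therefore positive in $\cM^*$, and we set $b_z=h_1J_1^*/(h_2J_2^*)>1$. For $|z|<N$ we have $J^*=0$, and we set $b_z=2$. In both cases $J^*\cdot d=0$, where $d$ is the direction of the probe. If $\sigma(y,z)=0$ through the second alternative in \eqref{eq:ties}, then $y$ and $z-e_1$ both receive the null outcome. Hence all the probes fit.

\medskip\noindent
\textbf{Step (ii): choosing the weights.} For $\kappa\in(0,1)$, the score at $z$ can be written as
\[
S_z=J\cdot\Big(x+\frac{\kappa x_1}{h_1}\,d\Big)-\frac{x_1}{h_1}\Big[\kappa\,(J\cdot d)^++(1-\kappa)(J\cdot d)^-\Big].
\]
The vector in the first term is $((1-\kappa)x_1,\ x_2+\kappa x_1b_zh_2/h_1)$. As $\kappa$ runs over $(0,1)$, the ratio of its second coordinate to its first runs over $(x_2/x_1,\infty)$. Fix $H$ so large that $H\,\Pi_{1,z_1}>x_2/x_1$ for all $z$. We can then choose $\kappa_z\in(0,1)$ and $c_z>0$ with
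\[
c_zS_z=J_1+H\,\Pi_{1,z_1}J_2-E_z ,
\]
where $E_z\ge0$, and $E_z=0$ exactly when $J\cdot d=0$.

Let $\bar q(k)$ and $\bar u(k)$ be the averages of $q_2$ and $u$ over the row $z_2=k$, under the base distribution. In a tight mechanism, $q(0,k)=0$ and $q_1(N,k)=1$ for $k<N$. Summing by parts along the row gives $\sum_{z_1}J_1=1$ and $\sum_{z_1}\Pi_{1,z_1}J_2=\bar q(k)$. Thus
\[
\sum_zc_zS_z=N+H\sum_{k<N}\bar q(k)-\sum_zE_z .
\]
We cancel the middle term. For tight mechanisms, \eqref{eq:line} gives
\[
\bar t_2(k)=\pi_{1,N}x_{1,N}+x_{2,k}\,\bar q(k)-\tfrac12\bar u(k),\qquad \bar u(k)=\sum_{j<k}h_{2,j}\,\bar q(j).
\]
This is a triangular system with nonzero diagonal, so each $\bar q(k)$ is an affine function of the numbers $\bar t_2(j)$. We can therefore choose the $\nu_{2,k}$, with $\nu_{1,k}=0$, so that on tight mechanisms
\[
\Psi=\text{constant}-\sum_zE_z .
\]

\noindent
\textbf{Step (iii): uniqueness.} All $E_z$ vanish at $\cM^*$. By Theorem~\ref{thm:sim}, there is a product distribution whose optimal mechanisms are tight and satisfy $J\cdot d=0$ at every probe, that is,
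\[
q_2(z)-q_2(z-e_1)=\frac{h_1}{b_zh_2}\,\big(q_1(z)-q_1(z-e_1)\big).
\]
The utilities in a row determine $q_1$ in that row. These equations then determine $q_2$, starting from $q_2(0,z_2)=0$, and hence the utilities in the next row. The utilities in the bottom row are zero, so $\cM^*$ is the only solution.

In the symmetric case we add to $\Psi$ its mirror image. This is also a constant minus nonnegative terms that vanish at $\cM^*$, and the symmetric case of Theorem~\ref{thm:sim} applies.
\end{proof}

\section{Two Items with Polynomial Densities}\label{sec:smooth}

To pass from finite distributions to densities we use a standard stability property, which is proved in Appendix~\ref{app:stable}.

\begin{lemma}\label{lem:stable}
Every distribution $F$ on a compact box $X\subset\R^n_{\ge0}$ has an optimal mechanism. For every $\eps>0$, if $F'$ is a distribution on $X$ sufficiently close to $F$ in the weak topology, then every optimal utility function for $F'$ is within $\eps$, uniformly on $X$, of an optimal utility function for $F$.
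\end{lemma}

Distributions with strictly positive polynomial densities are weakly dense on a compact interval, by the Weierstrass theorem.

\begin{theorem}\label{thm:two}
Let $v$ be a $C^2$ function on $R=[0,a_1]\times[0,a_2]$ with $v(0)=0$ and $\nabla v\in[\alpha,1]^2$, where $a_1,a_2,\alpha>0$. Suppose that its second derivatives satisfy
\begin{equation}\label{eq:cone}
0\le a_1a_2\,v_{12}\le\min\{a_1^2\,v_{11},\ a_2^2\,v_{22}\}.
\end{equation}
Let $L=3\max\{a_1,a_2\}/\alpha$. For every $\eps>0$ there are two independent items, with positive polynomial densities on $[0,2L]$, for which every optimal mechanism satisfies
\[
|u(L\one+x)-v(x)|\le\eps\qquad\text{for all }x\in R.
\]
The densities can be chosen so that the probability of each nonempty open subset of $L\one+R$ stays bounded away from zero as $\eps\to0$. If $a_1=a_2$ and $v$ is symmetric, the items can be taken i.i.d.
\end{theorem}

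On a square, \eqref{eq:cone} says that raising one value weakly raises both allocation probabilities, and that the item's own probability rises at least as much as the other. Locally the condition is milder. If the Hessian of $v$ at the origin is positive definite with $v_{12}>0$, then \eqref{eq:cone} holds on all small rectangles with $a_1^2v_{11}(0)=a_2^2v_{22}(0)$.

\begin{proof}
We extend $v$ to a tight mechanism. Let $V(s)=v(a_1s_1,a_2s_2)$ and $\Lambda=L/3$. Take a large integer $m$ and numbers $1+1/m\ge\gamma_{-m}>\dots>\gamma_{m-1}\ge1$. We use a grid with $N=2m$, indexed for convenience by $-m,\dots,m$, with $x_{i,0}=L$ and
\[
h_{i,k}=\gamma_k\Lambda/m\quad(k<0),\qquad h_{i,k}=\gamma_ka_i/m\quad(k\ge0).
\]
The gaps decrease strictly, and the values lie in $[\Lambda,2L]$. Define
\[
U(j,k)=\begin{cases}
V(j/m,\,k/m)&\text{if }j,k\ge0,\\
V((j+k)^+/m,\,0)&\text{if }k\le0,\\
V(0,\,(j+k)^+/m)&\text{if }j\le0.
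\end{cases}
\]
The cases agree where they overlap. The function $U$ vanishes when $j=-m$ or $k=-m$, and its forward slopes $q_1,q_2$, defined as in (T2), lie in $[0,1]$.

Cut each grid cell along its decreasing diagonal, and interpolate $U$ linearly on the triangles. We check that the interpolant is convex across each edge.
\begin{itemize}
\item Across a diagonal, we need the mixed second difference of $U$ on the cell to be nonnegative. For a cell in $\{j,k\ge0\}$ this follows from $V_{12}\ge0$. On every other cell, $U$ is a convex function of $j+k$.
\item Across a vertical edge, we need $q_1(j,k)\ge q_1(j-1,k+1)$. Since $\gamma_j<\gamma_{j-1}$, it suffices to check this with all $\gamma$'s replaced by $1$. For $j\ge1$ and $k\ge0$ it follows from $V_{11}\ge V_{12}$. In the other cases with $j\ne0$, the four points involved lie in a region where $U$ depends only on $j+k$, and equality holds. For $j=0$ and $k<0$ the right side is zero. For $j=0$ and $k\ge0$ the left side is at least $\alpha$, and the right side is at most $a_2/\Lambda\le\alpha$.
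\item Horizontal edges are treated in the same way.
\end{itemize}
The interpolant is therefore convex, and the vector of forward slopes is a subgradient at each grid point. Where a coordinate is at its highest value we may raise the corresponding slope to $1$, as (T3) requires. So $U$ defines a tight mechanism.

Choose a relative interior point of the polytope whose utilities are within $1/m$ of $U$. In the symmetric case, average it with its mirror image. Now apply Theorem~\ref{thm:exact}. For $j,k\ge0$ the type $x(j,k)$ is within $O(1/m)$ of $L\one+(a_1j/m,a_2k/m)$, and utility functions are $1$-Lipschitz in the $\ell_1$ norm. Hence every optimal mechanism has $|u(L\one+x)-v(x)|=O(1/m)$ on $R$. Lemma~\ref{lem:stable} lets us replace the marginals by polynomial densities.

Finally, $\Pi_{i,k}=\Pi_{i,k+1}(1+h_{i,k}/(2x_{i,k}))$. As $m\to\infty$, the $i$th base marginal thus converges weakly to a distribution with tail $\Pr[x_i>s]=(2\Lambda/s)^{1/2}$ for $2\Lambda\le s<L+a_i$. Our marginals can be taken to have the same limit, which has positive density on $(L,L+a_i)$. This proves the statement about open sets.
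\end{proof}

By Lemma~\ref{lem:stable}, the approximation persists on a weakly open set of distributions. It also carries over to allocations. Each $q_i$ lies between the backward and forward difference quotients of $u$, so $q(L\one+x)=\nabla v(x)+O(\sqrt\eps)$ whenever $x$ is at distance at least $\sqrt\eps$ from the boundary of $R$.

\begin{example}[All lotteries]\label{ex:all}
On the unit square take $v(x)=\alpha(x_1+x_2)+(1-\alpha)(x_1^2+x_2^2)/2$, whose gradient covers $[\alpha,1]^2$, and let $\alpha$ be small. For every $\eps>0$ we obtain two i.i.d.\ items with a polynomial density and the following property. For each $q\in[0,1]^2$, every optimal mechanism sells a lottery within $\eps$ of $q$ with positive probability.
\end{example}

\section{Any Number of Items}\label{sec:many}

For general $n$, a probe must have $b$ between $1/(n-1)$ and $1/(n-2)$. We therefore work near one convenient mechanism. For $s\in[0,1]$ and $x\in[0,1]^n$, let
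\[
\xi(s)=\frac{1-e^{-s/n}}{1-e^{-1/n}},\qquad \theta(x)=\sum_i\xi^{-1}(x_i)-(n-1),\qquad u_0(x)=\frac{\xi'(1)}{2}\,\big(\theta(x)^+\big)^2 .
\]

\begin{theorem}\label{thm:many}
Let $n\ge2$, and let $B$ be a closed cube contained in $\{x\in(0,1)^n:\theta(x)>0\}$. There is $\rho>0$ such that the following holds. For every $C^2$ function $w$ supported in $B$ with $\|w\|_{C^2}\le\rho$, and every $\eps>0$, there are $L>0$ and $n$ independent items with positive polynomial densities on $[L,L+1]$ for which every optimal mechanism satisfies
\[
|u(L\one+x)-u_0(x)-w(x)|\le\eps\qquad\text{for all }x\in[0,1]^n .
\]
\end{theorem}

We use the grid $x_{i,k}=L+\xi(k/N)$ for every item, with $N$ large. Its gaps $h_k$ have the constant ratio $\gamma=h_{k-1}/h_k=e^{1/(nN)}$. Let $I=\{1,\dots,N-1\}^n$, $z^\dagger=(N-1)\one$ and $\ell_0=(n-1)N$. Set
\[
D=\frac{h_{N-1}}{N-n+1},\qquad \phi_\ell=\min\{h_{N-1},\,(\ell-\ell_0+1)^+D\},\qquad U(z)=\sum_{\ell<|z|}\phi_\ell+w(x(z)-L\one).
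\]
Then $U(z)$ is within $O(1/N)$ of $(u_0+w)(x(z)-L\one)$. The next claim is verified in Appendix~\ref{app:target}.

\begin{claim}\label{cl:target}
There is $\rho>0$ such that, for all large $N$ and all $w$ as in Theorem~\ref{thm:many}, $U$ defines a tight mechanism $\cM^*$ with $q^*(z^\dagger)=\one$. Moreover, there are probes $(z,i,b_{z,i})$, one for each $z\in I$ and each item $i$, such that:
\begin{itemize}
\item[(a)] they fit $(1-\eta)\cM^*+\eta\cS$ for every $\eta\in(0,1)$;
\item[(b)] the numbers $\beta_{z,i}=b_{z,i}/(b_{z,i}+\gamma)$ equal $1/n$ when $|z|=\ell_0$, and $\sum_i\beta_{z,i}\ne1$ when $|z|\ne\ell_0$.
\end{itemize}
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Described by allocations and utilities, the polytope of tight mechanisms does not depend on $L$. Neither do the probes and their directions. By Claim~\ref{cl:zero}, $q$ vanishes at every lower neighbor of $I$ that is outside $I$. The jumps are thus linear functions of the restriction $q:I\to\R^n$, and we use the same formulas for an arbitrary map $q:I\to\R^n$.

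Suppose that such a map vanishes at all lower neighbors of $z\in I$. Put $g_j=h_{z_j}q_j(z)$ and $G=\sum_jg_j$. Then the probe $p=(z,i,b_{z,i})$ has
\begin{equation}\label{eq:local}
J_p\cdot d_p=(b_{z,i}+\gamma)(\beta_{z,i}G-g_i).
\end{equation}
Note that $\beta_{z,i}<1/(n-1)$, because $(n-2)b_{z,i}<1<\gamma$.

\medskip\noindent
\textbf{Step (i): the probes identify $\cM^*$.} Let a tight mechanism have $q(z^\dagger)=\one$ and $J_p\cdot d_p=0$ for all $p$. We show that $q=q^*$ on $I$.

When $|z|\ne\ell_0$, the system $g_i=\beta_{z,i}G$ has only the zero solution, by (b). Induction on the level gives $q=0$ below level $\ell_0$. At a point $z\in I$ of level $\ell_0$, we then have $u(z)=0$, and the numbers $g_i=u(z+e_i)$ are all equal. Two such points $z$ and $z+e_i-e_j$ share the upper neighbor $z+e_i$, and moves of this kind connect the points of $I$ of level $\ell_0$. So $q=\lambda q^*$ up to level $\ell_0$, for a single constant $\lambda$. Applying \eqref{eq:local} to $q-\lambda q^*$, level by level, extends this to all of $I$. The value at $z^\dagger$ gives $\lambda=1$.

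\medskip\noindent
\textbf{Step (ii): a positive combination.} Suppose that $q:I\to\R^n$ has $\one\cdot q(z)=0$ for all $z$ and $J_p\cdot d_p\ge0$ for all $p$. We claim that $q=0$. Otherwise take $z$ of lowest level with $q(z)\ne0$. By \eqref{eq:local}, $g_i\le\beta_{z,i}G$ for all $i$. If $G\le0$, then all $g_i\le0$. If $G>0$, then
\[
g_i=G-\sum_{j\ne i}g_j\ge\Big(1-\sum_{j\ne i}\beta_{z,j}\Big)G>0\qquad\text{for all }i.
\]
Both cases are incompatible with $\one\cdot q(z)=0$ and $q(z)\ne0$.

Stiemke's lemma states that a linear subspace containing no nonzero nonnegative vector is orthogonal to a strictly positive vector. Apply it to the subspace $\{(J_p\cdot d_p)_p:\one\cdot q\equiv0\}$. We obtain $\kappa_p>0$ such that $\sum_p\kappa_pJ_p\cdot d_p$ vanishes whenever $\one\cdot q\equiv0$. This functional is therefore a linear combination of the numbers $\one\cdot q(z)$. Each $q(z)$ is a sum of jumps along an increasing path, so there are real numbers $\mu_p$ with
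\[
\sum_p\kappa_p\,J_p\cdot d_p=\sum_p\mu_p\,\one\cdot J_p .
\]

\noindent
\textbf{Step (iii): choosing the weights.} The edge of every probe lies on an increasing path that enters $I$ from a point with a zero coordinate and ends at $z^\dagger$. Summing over one such path per probe gives $c_p^0>0$ with $\sum_pc^0_pJ_p=P\,q(z^\dagger)$, where $P$ is the number of probes. For $p=(z,i,b)$ write $h_p=h_{z_i-1}$. Let $c_p=Hc_p^0-\mu_p$, with $H>0$ so large that $c_p\ge2\kappa_ph_p$ for all $p$. Take $\Psi=\sum_pc_pS_p$. As $L\to\infty$, the function $\Psi/L$ converges uniformly on tight mechanisms to
\begin{align*}
\Psi_\infty&=\sum_pc_p\Big(\one\cdot J_p-\frac{(J_p\cdot d_p)^-}{h_p}\Big)\\
&=HP\,\one\cdot q(z^\dagger)-\sum_p\Big(\kappa_p\,J_p\cdot d_p+\frac{c_p}{h_p}(J_p\cdot d_p)^-\Big).
\end{align*}
Each term of the last sum is at least $\kappa_p|J_p\cdot d_p|$. So $\Psi_\infty\le HPn$, and by Step (i) equality requires $q=q^*$ on $I$.

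Apply Theorem~\ref{thm:sim} to $(1-\eta)\cM^*+\eta\cS$. Since $\cS$ allocates nothing on $I$, this mechanism has $\Psi_\infty=(1-\eta)HPn$. For large $L$, every optimal mechanism for the resulting distribution is tight and has $\Psi_\infty\ge(1-2\eta)HPn$. By compactness, if $\eta$ is small then its allocations on $I$ are as close as we wish to those of $\cM^*$. By (T1) and (T2), so are its utilities. Utility functions are Lipschitz, so choosing first $N$, then $\eta$, and then $L$ gives the required approximation on the whole cube. Lemma~\ref{lem:stable} supplies the polynomial densities.
\end{proof}

\section{The Description Length of Optimal Mechanisms}\label{sec:entropy}

We can now say how concise a description of optimal mechanisms can be.

\begin{definition}
Consider a class of distributions, each on a cube $[L,L+1]^n$. A \emph{catalogue of accuracy $\eps$} is a finite set of functions on $[0,1]^n$ with the following property: each distribution in the class has some optimal mechanism for which $x\mapsto u(L\one+x)$ is uniformly within $\eps$ of a member of the set. The \emph{description length} of the class is the binary logarithm of the size of a smallest catalogue.
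\end{definition}

\begin{theorem}\label{thm:entropy}
As $\eps\to0$, the description length is
\begin{itemize}
\item[(a)] $\Theta(1/\eps)$ for two i.i.d.\ items with a positive polynomial density on $[0,1]$;
\item[(b)] $\Theta(\eps^{-n/2})$, for each fixed $n\ge2$, for $n$ independent items with positive polynomial densities on a common interval $[L,L+1]$, where $L\ge0$ is arbitrary.
\end{itemize}
\end{theorem}

\begin{proof}
An optimal mechanism has $u(L\one)=0$, since otherwise all prices could be raised. Bronshtein~\cite{Bronshtein} showed that the convex functions on $[0,1]^n$ with a given uniform bound and a given Lipschitz constant can be covered by $2^{O(\eps^{-n/2})}$ balls of radius $\eps$ in the uniform norm. This gives both upper bounds.

For the lower bound in (b), divide the cube $B$ of Theorem~\ref{thm:many} into $k^n$ equal cubes. Inside each, place a rescaled copy of a fixed smooth bump, of height $c/k^2$. If the constant $c>0$ is small, the sum $w$ of any subset of the bumps has $\|w\|_{C^2}\le\rho$. The resulting $2^{k^n}$ functions are pairwise at distance $c/k^2$. Realize each of them within $\eps$ by Theorem~\ref{thm:many}. If $c/k^2>4\eps$, no member of a catalogue can serve two of these instances. We may take $k$ of order $\eps^{-1/2}$.

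For (a), start on the unit square from
\[
v_0(x)=\tfrac14(x_1+x_2)+\tfrac18(x_1^2+x_1x_2+x_2^2).
\]
Add bumps as above to a symmetric subset of the $k^2$ small squares. There are $2^{k(k+1)/2}$ such subsets. If the first and second derivatives of the bumps are at most $1/16$ in absolute value, Theorem~\ref{thm:two} applies with $\alpha=1/8$, and gives i.i.d.\ values in $[0,48]$. Dividing values and payments by $48$ changes distances only by that factor, and we conclude as before.
\end{proof}

For comparison, the utility function of a canonical mechanism~\cite[Theorem 6]{DDT} is the $\ell_1$ distance to its convex zero set. Convex subsets of the unit square can be specified within Hausdorff distance $\eps$ by $O(\eps^{-1/2})$ bits~\cite{Bronshtein}. The same bound holds for any family of utility functions that depends in a Lipschitz way on a bounded number of such sets and a bounded number of bounded real parameters. By Theorem~\ref{thm:entropy}(a), no family of this kind contains an optimal mechanism for every pair of i.i.d.\ items on $[0,1]$, even when the density is a polynomial.

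\appendix

\section{Stability of Optimal Mechanisms: Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Let $F_k\to F$ weakly on $X$, and let $\cM_k$ be any mechanisms. Take the closure of the set of outcomes that $\cM_k$ assigns on $X$, and add the null outcome. These menus lie in a common compact set, so along a subsequence they converge in Hausdorff distance. Let $\cM$ give each type its favorite outcome in the limit menu, with ties broken towards higher payments. Then $u_k\to u$ uniformly on $X$.

If $x_k\to x$, every limit point of the outcomes of $x_k$ under $\cM_k$ is a favorite outcome of $x$. Hence $\limsup t_k(x_k)\le t(x)$. Couple the distributions so that the types converge almost surely. Fatou's lemma gives
\[
\limsup_k\int t_k\,dF_k\le\int t\,dF.
\]
Taking $F_k=F$ and a maximizing sequence $\cM_k$ proves that an optimal mechanism exists.

Now let $\cM_k$ be optimal for $F_k$, and let $(q^*,t^*)$ be optimal for $F$. We use the standard device of discounting prices. Offer the closed menu of $(q^*,t^*)$ with all prices multiplied by $1-\eta$. Suppose that $\|x'-x\|_1\le\eta^2$ and that $x'$ chooses the discounted version of $(q',t')$. Adding the incentive constraints of $x$ and $x'$ gives
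\[
\eta\,(t'-t^*(x))\ge(q^*(x)-q')\cdot(x'-x)\ge-\eta^2 .
\]
So $x'$ pays at least $(1-\eta)(t^*(x)-\eta)$. Using the coupling and letting $\eta\to0$, we get $\liminf_k\int t_k\,dF_k\ge\int t^*\,dF$. Thus $\cM$ is optimal for $F$.

Every sequence of optimal utility functions for $F_k$ therefore has a subsequence that converges uniformly to an optimal utility function for $F$. This proves the lemma. \qed

\section{Verifying the Target Mechanism: Proof of Claim~\ref{cl:target}}\label{app:target}

All implicit constants depend only on $n$ and $B$. The gaps are $\Theta(1/N)$, $\gamma-1=\Theta(1/N)$, and $D=\Theta(N^{-2})$. We identify $B$ with $L\one+B$, and set $2\theta_0=\min_B\theta>0$. Grid points in $B$ have level at least $\ell_0+2\theta_0N$, and all their coordinates are $N-\Omega(N)$.

\paragraph{Feasibility.} For $w=0$ we have a level mechanism. It has $q(z^\dagger)=\one$, because $\phi_{|z^\dagger|}=h_{N-1}$. Near $B$ its allocation probabilities are bounded away from $0$ and $1$. Adding $w$ changes them by $O(\rho)$ there, and does not change them elsewhere.

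The slack $\sigma(y,z)$ can change only if $w$ is nonzero at $x(z)$ or at a vertex of $\Sigma_y$. Call such a pair \emph{affected}. We show that, for small $\rho$, an affected pair has positive slack unless $k=z-y\in\{0,e_1,\dots,e_n\}$. In those exceptional cases the slack is zero by (T2).
\begin{itemize}
\item Suppose that some $y_j=N$, or that $|y|<\ell_0+\theta_0N$. Then $\Sigma_y$ misses $B$, so $x(z)\in B$. In the first case, the bracket of item $j$ in \eqref{eq:slack} is at least $\sum_{r=z_j}^{N-1}(h_r-h_{N-1})=\Omega(1)$. In the second case, the first bracket is $\sum_{\ell=|y|}^{|z|-1}(\phi_\ell-\phi_{|y|})=\Omega(1)$. Adding $w$ changes the slack by at most $\rho$.

\item Otherwise $\phi_{|y|}=\Omega(1/N)$, and the bracket of item $j$ is $\Omega(k_j(k_j-1)/N^2)$. If $k\notin\{0,1\}^n$, these brackets sum to $\Omega(\|k\|_2^2/N^2)$. If $k\in\{0,1\}^n$ and $|k|\ge2$, then $x(y)$ is near $B$ and the first bracket is at least $D$, which gives the same bound. By Taylor's theorem, adding $w$ changes the slack by $O(\rho\|k\|_2^2/N^2)$.
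\end{itemize}
Hence $U$ defines a tight mechanism $\cM^*$.

\paragraph{Zero slacks.} Suppose that $z\in I$ and that $\sigma(y,z)=0$ in $(1-\eta)\cM^*+\eta\cS$. Then this slack vanishes in both $\cM^*$ and $\cS$. Its vanishing in $\cS$ means that no $y_j$ equals $N$. If the pair is affected, then $z-y\in\{0,e_1,\dots,e_n\}$ by the above. If it is unaffected and $|y|\ge\ell_0$, the same conclusion follows from \eqref{eq:slack}, because $\phi_\ell$ increases strictly from level $\ell_0$ to level $|z^\dagger|$. If it is unaffected and $|y|<\ell_0$, then $y$ receives the null outcome and $|z|\le\ell_0$. In that case $z-e_1$ also receives the null outcome. This verifies the second condition in the definition of fitting.

\paragraph{The probes.} Let $z\in I$, $\ell=|z|$ and $J=q^*(z)-q^*(z-e_i)$. If $\ell<\ell_0$, then $J=0$. We take any admissible $b_{z,i}$ with $\sum_i\beta_{z,i}\ne1$. If $\ell\ge\ell_0$, we take
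\[
b_{z,i}=\frac{h_{z_i-1}J_i}{\sum_{j\ne i}h_{z_j}J_j},
\]
which makes $J$ orthogonal to the direction of the probe. Mixing with $\cS$ only multiplies $J$ by $1-\eta$.

For $w=0$ we have $h_{z_j}J_j=D$ for $j\ne i$, and $h_{z_i-1}J_i=\gamma\phi_\ell-\phi_{\ell-1}$. Thus
\[
(n-1)\,b_{z,i}=\gamma+(\gamma-1)(\ell-\ell_0).
\]
This quantity equals $\gamma$ at level $\ell_0$, exceeds $\gamma$ at higher levels, and is at most $1+1/n+o(1)$ as $N\to\infty$. Near $B$ it is at least $1+\theta_0/n$. Adding $w$ changes it by $O(\rho)$ near $B$ and not at all elsewhere. So $(n-2)b_{z,i}<1<(n-1)b_{z,i}$ for small $\rho$ and large $N$, which completes the proof of (a).

Finally, $\beta_{z,i}-1/n$ has the sign of $(n-1)b_{z,i}-\gamma$. It is zero at level $\ell_0$ and positive at higher levels, which proves (b). \qed

\end{document}
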